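# Global Pareto-Optimality and Exact Convergence Rate of Actor-Critic Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-gradient actor-critic methods for multi-objective reinforcement learning (MORL) follow the shortest convex combination of the policy gradients. They are known to approach Pareto stationarity, but every nearly deterministic softmax policy is nearly stationary, however poor it is. We prove that, with tabular softmax policies, these methods converge to the weak Pareto front, and we determine their exact rate. With $S$ states, $A$ actions and constant step size $\alpha$, the Pareto gap of the $t$-th iterate is $(v^2+o(1))/(\alpha t)$, where $1/2\le v^2\le SA/4$, unless it is zero for all policies. This holds for any number of objectives, from every initialization, and for both average and discounted rewards. The bound $SA/4$ is attained. A sample-based version has the same rate almost surely and reaches gap $\epsilon$ with $\tilde O(\epsilon^{-2})$ transitions as $\epsilon\to0$. The objectives must share their discount factor: for any two distinct discount factors, global convergence can fail on an open set of initializations.

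## 1. Introduction

**1) Background and Motivation:** In MORL, one policy $\pi_\theta$ has to serve $M$ objectives $\mathbf J(\theta)=(J^1(\theta),\dots,J^M(\theta))^\top$. The multiple-gradient descent algorithm (MGDA) needs no preference weights and improves all objectives at once. Zhou et al. (2024) built the actor-critic method MOAC on it, and proved convergence to Pareto stationarity at a rate independent of $M$. They identify Pareto-optimality as the real goal, but settle for stationarity because general non-convex problems are NP-hard.

For softmax policies, the two goals are far apart. All gradients vanish near every deterministic policy, including the worst one. The stationarity bound of Zhou et al. also holds for any slowly varying weights, and it does not tend to zero when the actor actually follows the MGDA direction. This leaves a basic question: *does the multi-gradient actor find Pareto-optimal policies, and how fast?*

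**2) Technical Challenges:** For $M=1$, the answer is given by Agarwal et al. (2021) and Mei et al. (2020). Their arguments meet two obstacles when $M>1$.

a) They use the fact that the value of every state increases, so that the advantages converge and acquire fixed signs. MGDA changes its scalarization at every step and trades states against one another. Its weights are determined by ratios of vanishing probabilities, and nothing forces them to converge in advance.

b) The action probabilities and the $M$ objectives can settle at many different speeds. The limit may be a degenerate point of the value polytope, where the supporting weights are not unique.

**3) Main Contributions:**

- We prove global convergence of the multi-gradient actor and determine its exact last-iterate rate (Theorem 2). No regularization, preconditioning or genericity assumption is used. The result includes momentum coefficients bounded away from zero.
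- The limit of $\alpha t$ times the Pareto gap lies in a finite set that depends only on $S$ and $A$. It is at most $SA/4$, whatever the number of objectives, rewards, transitions and initial policy.
- We obtain the same limit almost surely with a critic learned from Markovian data, using $O(t^2\log^6t)$ transitions in $t$ iterations (Theorem 4).
- We show that the theorem fails under heterogeneous discounting, which MOAC also allows (Proposition 6).

## 2. Related Work

**1) MGDA-type Methods:** The common ascent direction is due to Fliege & Svaiter (2000) and Désidéri (2012). Fliege et al. (2019) give stationarity rates for non-convex objectives and optimality rates for convex ones. In reinforcement learning, the actor-critic analyses of Zhou et al. (2024), Wang et al. (2024) and Hairi et al. (2025) all conclude Pareto stationarity.

**2) Global Guarantees in MORL:** Optimality guarantees are known for other algorithms. These optimize a prescribed scalarization (Qiu et al., 2024; Ganesh & Aggarwal, 2026), aggregate natural gradients (Kim et al., 2024), or enumerate the front of a known model (Li et al., 2024). To our knowledge, no such guarantee was available for softmax MGDA, even with exact gradients and without a rate.

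**3) Softmax Policy Gradient:** For one objective, Agarwal et al. (2021) prove global convergence. Mei et al. (2020) and Liu et al. (2024) prove $\Theta(1/t)$ rates with instance-dependent constants, and Wang et al. (2025) study finer asymptotics. Li et al. (2023) show that reaching a constant accuracy can take exponential time.

Our proof borrows three ideas. The first inequality of Lemma 7 is a form of the non-uniform smoothness of Mei et al. (2021). Separating variables by scale and lifting the small ones comes from layered interior-point methods (Vavasis & Ye, 1996; Dadush et al., 2020). Comparing a logarithmic loss with the parameter norm to force alignment comes from work on implicit bias (Lyu & Li, 2020; Ji & Telgarsky, 2020). That work relies on homogeneity, which $\mathbf J$ lacks. Lemma 9 is our replacement for it.

## 3. A Multi-Objective Actor-Critic Framework

### 3.1 Preliminaries of MORL

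**1) System Model:** A multi-objective Markov decision process (MOMDP) has $S$ states, $A$ actions, a transition kernel $P$, and deterministic rewards $r^i(s,a)\in[0,r_{\max}]$ for $i\in[M]$. We use softmax policies $\pi_\theta(a|s)\propto e^{\theta(s,a)}$.

An array in $\mathbb R^{SA}$ is *centered* if its entries sum to zero at each state. Let $\Pi$ be the orthogonal projection onto centered arrays. Centering does not change $\pi_\theta$, so we take the initial parameter to be centered. We write $\Delta$ for the probability simplex in $\mathbb R^M$ and $\|\cdot\|$ for the Euclidean norm.

**2) Problem Statement:** We treat two reward settings together.

**Assumption 1.** One of the following holds.

- (a) *Average reward:* $J^i(\pi)=\lim_T\frac1T\mathbb E\sum_{k<T}r^i(s_k,a_k)$, and every stationary policy induces an irreducible chain.
- (b) *Discounted reward:* $J^i(\pi)=\mathbb E\sum_{k\ge0}\gamma^kr^i(s_k,a_k)$, with a common $\gamma\in(0,1)$ and a given initial distribution. Either that distribution has full support, or every stationary policy induces an irreducible chain.

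**3) Performance Metric:** We use the Pareto gap familiar from multi-objective bandits (Drugan & Nowé, 2013).

**Definition 1 (Pareto gap).** With the maximum taken over all stationary policies,
$$\mathrm{Gap}(\theta):=\max_\pi\min_{i\in[M]}\big(J^i(\pi)-J^i(\theta)\big).$$

A policy has gap zero exactly when it is *weakly Pareto-optimal*: no policy is strictly better in all objectives. It is *Pareto-optimal* if no policy is at least as good in all objectives and better in one.

Call the MOMDP *trivial* if $\lambda^\top\mathbf J$ is constant for some $\lambda\in\Delta$. In that case every policy has gap zero.

### 3.2 Policy Gradient for MORL

Let $\mu_\pi(s,a)=\mu_\pi(s)\pi(a|s)$ be the stationary distribution in setting (a) and the unnormalized discounted occupancy in setting (b). Let $\mathrm{Adv}^\lambda_\pi$ be the advantage function of the reward $\sum_i\lambda^ir^i$. The matrix $\nabla\mathbf J$ has columns $\nabla J^i$.

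**Lemma 1** (standard; Puterman, 1994; Sutton et al., 1999; Agarwal et al., 2021). *Under Assumption 1, the occupancies form a polytope $\Omega$, and $J^i(\pi)=\langle r^i,\mu_\pi\rangle$. Occupancies and advantages are smooth on the compact set of policies, and $\min_{\pi,s}\mu_\pi(s)>0$. Moreover,*
$$\lambda^\top(\mathbf J(\pi')-\mathbf J(\pi))=\langle\mu_{\pi'},\mathrm{Adv}^\lambda_\pi\rangle,\tag{1}$$
$$(\nabla\mathbf J(\theta)\lambda)(s,a)=\mu_\theta(s,a)\,\mathrm{Adv}^\lambda_\theta(s,a).\tag{2}$$

In particular, the gradients $\nabla J^i$ are centered, have norm at most $\Gamma$, and are $L$-Lipschitz. The constants $\Gamma$ and $L$ do not depend on $M$.

### 3.3 The Algorithmic Framework

**1) The Actor Step:** Given gradient estimates $\hat g^i_t$, the actor of Zhou et al. (2024) computes
$$\hat\lambda_t\in\arg\min_{\lambda\in\Delta}\Big\|\sum_i\lambda^i\hat g^i_t\Big\|,\qquad d_t=\sum_i\hat\lambda^i_t\hat g^i_t.$$
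With a momentum coefficient $\eta_t\in[0,1]$, it then sets
$$\lambda_t=(1-\eta_t)\lambda_{t-1}+\eta_t\hat\lambda_t,\qquad\theta_{t+1}=\theta_t+\alpha\sum_i\lambda^i_t\hat g^i_t.\tag{3}$$
The choice $\eta_t\equiv1$ is MGDA. Minimality of $d_t$ gives $\langle\hat g^i_t,d_t\rangle\ge\|d_t\|^2$ for all $i$.

**2) The Critic Step:** The *exact critic* returns $\hat g^i_t=\nabla J^i(\theta_t)$.

Our *empirical critic* replaces the mini-batch temporal-difference critic of MOAC and keeps all past data. It forms the empirical MOMDP, giving unvisited pairs zero rewards and uniform transitions, and evaluates (2) in that model. In the average reward setting it returns zero if the empirical chain of $\pi_{\theta_t}$ is reducible. With visit counts $N(s,a)$, put
$$\xi=\sum_{s,a}\pi_{\theta_t}(a|s)\,b(N(s,a)),\qquad b(n)=\frac{\log(n+3)}{\sqrt{n+1}}.$$

A *block* consists of $S$ consecutive transitions under $\pi_{\theta_t}$. If all policies are irreducible, blocks continue a single trajectory. Otherwise each block starts from the initial distribution.

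> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Compute $\hat g^i_t$, $d_t$ and $\xi$ from the data collected so far.
> 2. While $\xi>\min\{1,\|d_t\|\}/\log^2(t+2)$, collect one block and recompute them.
> 3. Set $\theta_{t+1}=\theta_t+\alpha d_t$.

## 4. Pareto-Optimal Convergence and Sample Complexity Analysis

All proofs are in the Appendix. Define the finite set
$$\mathcal N=\Big\{\min_{z\in\mathrm{conv}\{\mathbf 1_I:\,I\in\mathcal F\}}\|\Pi z\|\ :\ \mathcal F\text{ is a nonempty family of sets of state-action pairs}\Big\}.$$
It depends only on $S$ and $A$, and it contains $0$. If $I$ contains $k_s$ actions at state $s$, then $\|\Pi\mathbf 1_I\|^2=\sum_sk_s(A-k_s)/A$. Hence $\mathcal N\subset[0,\sqrt{SA}/2]$.

### 4.1 Theoretical Results with the Exact Critic

**Theorem 2.** *Let a nontrivial MOMDP satisfy Assumption 1. Run (3) with the exact critic from any $\theta_1$, under either of the following conditions:*

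- *(i) $\eta_t\equiv1$ and $0<\alpha<2/L$;*
- *(ii) $\eta_1=1$, $\eta_t\ge\eta>0$ and $0<\alpha\le c_0\eta$, where $c_0>0$ is a constant independent of $M$ and $\theta_1$.*

*Then every $J^i(\theta_t)$ is increasing, and there is $v\in\mathcal N$ such that*
$$\lim_{t\to\infty}\alpha t\,\mathrm{Gap}(\theta_t)=v^2,\qquad\frac12\le v^2\le\frac{SA}4,\qquad\|\theta_t\|=v\log t+O(1).\tag{4}$$

**Corollary 3.** *In Theorem 2, $\mathbf J(\theta_t)$ converges to the value of a weakly Pareto-optimal policy that improves on $\theta_1$ in every objective. For Lebesgue-almost every choice of rewards, $\pi_{\theta_t}$ converges to a Pareto-optimal policy from every $\theta_1$.*

**Remark 1.** The word "weakly" cannot be removed for all rewards, since MGDA never moves if one objective is constant.

**Remark 2.** Equation (4) gives $\mathrm{Gap}(\theta_t)\le C/t$ for all $t$, with $C$ depending on the instance and on $\theta_1$. We do not bound the time needed to enter the asymptotic regime. No polynomial bound is possible, even for $M=1$ (Li et al., 2023).

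**Remark 3.** The proof compares $\|\theta_t\|$ with the logarithm of the improvement still to come. Their ratio can only converge to a point of $\mathcal N$. This forces the update direction to align with $\theta_t$, except along a path of finite total length. At an aligned iterate no action can have a substantial positive advantage, so the MGDA weights nearly certify optimality.

### 4.2 Theoretical Results with the Empirical Critic

**Theorem 4.** *Let a nontrivial MOMDP satisfy Assumption 1, and run Algorithm 1 with $0<\alpha<2/L$. Almost surely, (4) holds for some random $v\in\mathcal N$, and the first $T$ iterations use $O(T^2\log^6T)$ transitions. Thus the gap falls permanently below $\epsilon$ after $O(\epsilon^{-2}\log^6(1/\epsilon))$ transitions. The implied constants depend on the instance and the sample path.*

### 4.3 Summable Momentum

Schedules such as $\eta_t=t^{-2}$ are easier, because the weights converge by construction and the single-objective argument can be adapted.

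**Proposition 5.** *Under Assumption 1, with the exact critic, $0<\alpha<2/L$ and $\sum_t\eta_t<\infty$, the iterates (3) satisfy $\mathrm{Gap}(\theta_t)\to0$.*

## 5. Examples

**1) The Constant $SA/4$ Is Attained:** Let $A$ be even and all transitions uniform. Let every reward be the indicator of the same half of the actions, and take $\theta_1=0$. By symmetry, $\theta_t(s,a)=\pm x_t$, and the gap is of order $e^{-2x_t}$. By (4), $x_t=\frac12\log t+O(1)$. Since $\|\theta_t\|=\sqrt{SA}\,x_t$, we get $v^2=SA/4$. The case $S=1$, $A=2$ also attains the lower bound $1/2$.

**2) A Common Discount Factor Is Necessary:**

**Proposition 6.** *Let $0<\gamma_2<\gamma_1<1$. There is a MOMDP with three states, two actions, a uniform initial distribution, and two objectives discounted by $\gamma_1$ and $\gamma_2$, with the following property. For every $\theta_1$ in a nonempty open set, exact MGDA with $0<\alpha<2/L$ satisfies $\inf_t\mathrm{Gap}(\theta_t)>0$.*

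## 6. Conclusion and Future Work

With tabular softmax policies and a common horizon, the multi-gradient actor approaches the weak Pareto front at the exact rate $1/t$. Its asymptotic constant is bounded independently of the number of objectives. Our results do not cover function approximation, or schedules with $\eta_t\to0$ and $\sum_t\eta_t=\infty$, such as $\eta_t=1/t$.

## References

- Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- Dadush, D., Huiberts, S., Natura, B., and Végh, L. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *STOC*, 2020.
- Désidéri, J.-A. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Mathématique*, 2012.
- Drugan, M. and Nowé, A. Designing multi-objective multi-armed bandits algorithms: A study. *IJCNN*, 2013.
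- Fliege, J. and Svaiter, B. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 2000.
- Fliege, J., Vaz, A., and Vicente, L. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.*, 2019.
- Ganesh, S. and Aggarwal, V. Breaking the bias barrier in concave multi-objective reinforcement learning. arXiv:2603.08518, 2026.
- Hairi, F., et al. Enabling Pareto-stationarity exploration in multi-objective reinforcement learning. arXiv:2507.21397, 2025.
- Ji, Z. and Telgarsky, M. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- Kim, D., Hong, M., Park, J., and Oh, S. Conflict-averse gradient aggregation for constrained multi-objective reinforcement learning. arXiv:2403.00282, 2024.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. Softmax policy gradient methods can take exponential time to converge. *Math. Program.*, 2023.
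- Li, Y., Ju, P., and Shroff, N. How to find the exact Pareto front for multi-objective MDPs? arXiv:2410.15557, 2024.
- Liu, J., Li, W., and Wei, K. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.
- Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- Mei, J., Gao, Y., Dai, B., Szepesvári, C., and Schuurmans, D. Leveraging non-uniformity in first-order non-convex optimization. *ICML*, 2021.
- Puterman, M. *Markov Decision Processes*. Wiley, 1994.
- Qiu, S., Zhang, D., Yang, R., Lyu, B., and Zhang, T. Traversing Pareto optimal policies: Provably efficient multi-objective reinforcement learning. arXiv:2407.17466, 2024.
- Sutton, R., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. *NIPS*, 1999.
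- Vavasis, S. and Ye, Y. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 1996.
- Wang, W., Zhou, X., He, J., and Duan, X. Analysis of on-policy policy gradient methods under the distribution mismatch. arXiv:2503.22244, 2025.
- Wang, Y., Xiao, P., Ban, H., Ji, K., and Zou, S. Theoretical study of conflict-avoidant multi-objective reinforcement learning. arXiv:2405.16077, 2024.
- Zhou, T., Hairi, F., Yang, H., Liu, J., Tong, T., Yang, F., Momma, M., and Gao, Y. Finite-time convergence and sample complexity of actor-critic multi-objective reinforcement learning. *ICML*, 2024.

# Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $t$ or on the parameter $K$ below.

## A. Supporting Lemmas

Let $d(\theta)$ be the shortest vector in $\mathrm{conv}\{\nabla J^i(\theta):i\in[M]\}$.

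**Lemma 7 (Relative smoothness).** *There is a constant $C_0$, independent of $M$ and of the rewards, such that for $\delta=\|\theta'-\theta\|\le1$ and all $\lambda\in\mathbb R^M$,*
$$\|\nabla\mathbf J(\theta')\lambda-\nabla\mathbf J(\theta)\lambda\|\le C_0\delta\|\nabla\mathbf J(\theta)\lambda\|,\qquad\|d(\theta')-d(\theta)\|\le C_0\delta\|d(\theta)\|.$$
*Consequently, $\|\nabla\mathbf J(\theta')\lambda\|\le e^{C_0\|\theta'-\theta\|}\|\nabla\mathbf J(\theta)\lambda\|$ for all $\theta,\theta'$.*

*Proof.* By subdividing the segment, it suffices to treat $\delta$ below a small constant.

Let $f$ be the advantage of objective $i$ at $\theta$. By (2), $f=\nabla J^i(\theta)/\mu_\theta$ entrywise. It differs from $r^i$ by a potential term and, in the average case, a constant. So the rewards $f$ and $r^i$ have the same advantage under $\pi_{\theta'}$. That advantage is $f$ plus a uniformly bounded linear function of
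$$\bar f(s)=\sum_a\pi_{\theta'}(a|s)f(s,a)=\sum_a\big(\pi_{\theta'}(a|s)-\pi_\theta(a|s)\big)f(s,a).$$
Entrywise, $\pi_{\theta'}/\pi_\theta=1+O(\delta)$ and $\mu_{\theta'}/\mu_\theta=1+O(\delta)$. In particular, $\|\bar f\|\le C\delta\|\nabla J^i(\theta)\|$. All these operations are linear and do not depend on $i$. By (2), there is therefore one matrix $\Psi$ with
$$\nabla J^i(\theta')=\Psi\nabla J^i(\theta)\ \text{ for all }i,\qquad\|\Psi-I\|\le C\delta.$$
This gives the first inequality.

Write $d=d(\theta)$ and $d(\theta')=\Psi x$, with $x\in\mathrm{conv}\{\nabla J^i(\theta)\}$. The two optimality conditions are $\langle d,x-d\rangle\ge0$ and $\langle\Psi^\top\Psi x,d-x\rangle\ge0$. Adding them gives
$$\|x-d\|^2\le\langle(\Psi^\top\Psi-I)x,\,d-x\rangle.$$
So $\|x-d\|\le C\delta\|x\|$. For small $\delta$ this implies $\|x\|\le2\|d\|$, and the second inequality follows. The last claim follows by iterating the first. ∎

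**Lemma 8.** *In a nontrivial MOMDP, $\|\nabla\mathbf J(\theta)\lambda\|\ge ce^{-\sqrt2\|\theta\|}$ for all $\theta$ and all $\lambda\in\Delta$.*

*Proof.* By compactness, $\max_\pi\lambda^\top\mathbf J-\min_\pi\lambda^\top\mathbf J\ge c$ on $\Delta$. Then (1) gives $\|\mathrm{Adv}^\lambda_\theta\|_\infty\ge c$. Two entries of $\theta$ differ by at most $\sqrt2\|\theta\|$, so $\pi_\theta(a|s)\ge e^{-\sqrt2\|\theta\|}/A$. Now apply (2). ∎

**Lemma 9 (Separation of scales).** *Fix $\bar{\mathbf J}\in\mathbb R^M$ and put $n=SA+M+2$. There are $C,e_0>0$ with the following property. Let $\theta$ be centered, with $\mathbf e:=\bar{\mathbf J}-\mathbf J(\theta)\in(0,e_0)^M$. Let $\lambda\in\Delta$ and $g=\nabla\mathbf J(\theta)\lambda$. Then:*

*(a) $\lambda^\top\mathbf e\le C\|g\|$.*

*(b) If $K\ge1$ and $H:=\log(1/\|g\|)-n\log K>0$, there is $\nu\in\mathcal N$ with*
$$\nu\le\frac{\|\theta\|}H,\qquad\sum_{i:\ \mathbf e^i<K\|g\|}\lambda^i\mathbf e^i\le\Big(\nu+\frac CK\Big)\|g\|.$$

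*Proof.* Let $\mathcal L\subset\mathbb R^{n-1}$ be the span of the vectors $(\mu_\pi,\ \bar{\mathbf J}-\mathbf J(\pi),\ 1)$ over all policies $\pi$. Put
$$x=(\mu_\theta,\ \mathbf e,\ 1),\qquad y=(\mathrm{Adv}^\lambda_\theta,\ \lambda,\ -\lambda^\top\mathbf e).$$
Then $x\in\mathcal L$ has positive entries, and $y\perp\mathcal L$ by (1). By (2), $\sum_jx_j|y_j|=\|g\|_1+2\lambda^\top\mathbf e$.

For each set $I$ of coordinates, the restriction map $\mathcal L\to\mathbb R^I$ has a linear right inverse on its image. There are finitely many sets $I$. So there is $\chi\ge1$, depending only on $\mathcal L$, such that for every $I$ some $z\in\mathcal L$ satisfies $z_I=x_I$ and $\|z\|_\infty\le\chi\|x_I\|_\infty$.

Call $\tau\in(0,1]$ a *$K$-cut* if no entry of $x$ lies in $[\tau,K\tau)$. For such $\tau$, take $I=\{j:x_j<\tau\}$. Since $\langle z,y\rangle=0$,
$$\Big|\sum_{j\in I}x_jy_j\Big|=\Big|\sum_{j\notin I}z_jy_j\Big|\le\chi\tau\sum_{j\notin I}|y_j|\le\frac\chi K\sum_{j\notin I}x_j|y_j|.$$
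Writing $I_\tau=\{(s,a):\mu_\theta(s,a)<\tau\}$, we obtain
$$\sum_{i:\ \mathbf e^i<\tau}\lambda^i\mathbf e^i\le-\langle\mathbf 1_{I_\tau},g\rangle+\frac\chi K\big(\|g\|_1+2\lambda^\top\mathbf e\big).\tag{5}$$

(a) Take $K=4\chi$ and $e_0=(4\chi)^{-n}$. Since $x$ has $n-1$ entries, one of $K^{-1},\dots,K^{-n}$ is a $K$-cut. It exceeds every $\mathbf e^i$, so (5) gives $\lambda^\top\mathbf e\le\frac52\|g\|_1$.

(b) Let $U$ be the set of $u\in[0,\log(1/(K\|g\|))]$ for which $e^{-u}$ is a $K$-cut. Each entry of $x$ excludes an interval of length $\log K$, so $U$ has measure $|U|\ge H$. Let $\sigma$ be the sum to be bounded. For $u\in U$ we have $e^{-u}\ge K\|g\|$, so (5) and (a) give
$$\sigma\le-\langle z,g\rangle+C\|g\|/K\qquad\text{for }z=\mathbf 1_{I_{e^{-u}}}.$$
This inequality extends to the convex hull $Z$ of these indicators. Put $\nu=\min_{z\in Z}\|\Pi z\|\in\mathcal N$. As $g$ is centered, we get $\sigma\le(\nu+C/K)\|g\|$.

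To bound $\nu$, let $\bar z=\int_U\mathbf 1_{I_{e^{-u}}}\,du$, so that $\bar z/|U|\in Z$. We have
$$\bar z(s,a)=\big|\{u\in U:u<-\log\mu_\theta(s,a)\}\big|.$$
Within a state, $\log\mu_\theta(s,a)-\theta(s,a)$ is constant. Hence $|\bar z(s,a)-\bar z(s,a')|\le|\theta(s,a)-\theta(s,a')|$. The identity
$$\|\Pi z\|^2=\frac1{2A}\sum_{s,a,a'}\big(z(s,a)-z(s,a')\big)^2$$
now gives $\|\Pi\bar z\|\le\|\theta\|$. Thus $\nu\le\|\theta\|/H$. ∎

## B. A General Convergence Result

Theorems 2 and 4 both follow from the next deterministic statement.

**Proposition 10.** *Let a nontrivial MOMDP satisfy Assumption 1. Let $\theta_{t+1}=\theta_t+\alpha(d_t+z_t)$ be a centered sequence such that, for all large $t$:*

- *(H1) $d_t$ is the shortest vector in $\mathrm{conv}\{\hat g^i_t\}$, and $\max_i\|\hat g^i_t-\nabla J^i(\theta_t)\|\le C\|d_t\|/\log^2t$;*
- *(H2) $\|z_t\|\le C\|d_t\|^2$;*
- *(H3) $J^i(\theta_{t+1})-J^i(\theta_t)\ge c\|d_t\|^2$ for all $i$.*

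*Then (4) holds for some $v\in\mathcal N$. Moreover, $\|d(\theta_t)\|\ge c/t$.*

*Proof.* All statements below concern large $t$, and constants may depend on the sequence. Let $\hat\lambda_t\in\Delta$ be weights that produce $d_t$, and put $g_t=\nabla\mathbf J(\theta_t)\hat\lambda_t$. By (H1),
$$\|g_t-d_t\|\le\frac{C\|d_t\|}{\log^2t},\qquad\langle\nabla J^i(\theta_t),d_t\rangle\ge\Big(1-\frac C{\log^2t}\Big)\|d_t\|^2.\tag{6}$$
Lemma 8 shows that $d_t\ne0$. By (H3), $\sum_t\|d_t\|^2<\infty$, and $\mathbf J(\theta_t)$ increases to a limit $\bar{\mathbf J}$. By compactness, this limit is the value of some policy. Put $\mathbf e_t=\bar{\mathbf J}-\mathbf J(\theta_t)>0$, and define
$$\ell_t=\alpha\|d_t\|,\qquad\Lambda_t=\sum_{k<t}\ell_k,\qquad\kappa_t=\alpha\sum_{k\ge t}\|d_k\|^2,\qquad h_t=\log\frac1{\kappa_t},$$
$$R_t=\|\theta_t\|,\qquad q_t=\frac{\|d_t\|}{\kappa_t},\qquad m_t=1-\frac{\langle d_t,\theta_t\rangle}{\|d_t\|R_t}\ge0.$$
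Thus $\Lambda_t$ measures path length, $\kappa_t$ the first-order improvement still to come, and $m_t$ the misalignment of $d_t$ with $\theta_t$.

### B.1 Coarse Estimates

By (H3) and Lemma 9(a), $\kappa_t\le C\lambda^\top\mathbf e_t\le C\|\nabla\mathbf J(\theta_t)\lambda\|$ for every $\lambda\in\Delta$. Hence
$$q_t\ge c,\qquad\|d(\theta_t)\|\ge c\kappa_t.\tag{7}$$
Since $\kappa_{t+1}=\kappa_t(1-\ell_tq_t)$, we have
$$h_{t+1}-h_t\ge\ell_tq_t\ge c\ell_t.\tag{8}$$
Also $\kappa_{t+1}\le\kappa_t-c\kappa_t^2$, so $\kappa_t\le C/t$ and $\|d_t\|\le Ct^{-1/2}$. By Cauchy–Schwarz, $\sum_{t\le k<2t}\ell_k\le C$, and therefore $\Lambda_t\le C\log t$.

Lemma 8 and $g_t\to0$ give $R_t\to\infty$. Lemma 8 and $\kappa_t\ge\alpha\|d_t\|^2$ give $h_t\le CR_t$. The triangle inequality and (8) give $R_t\le C\Lambda_t\le C'h_t$. In summary,
$$R_t\asymp h_t\asymp\Lambda_t\to\infty,\qquad R_t\le C\log t,\qquad\sum_t\frac{\ell_t}{R_t^2}<\infty.\tag{9}$$
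In particular, $1/\log^2t$ and every negative power of $t$ are $O(R_t^{-2})$. Expanding the norm and using (H2) gives
$$R_{t+1}-R_t=\ell_t(1-m_t)+O(\ell_t^2)=\ell_t\big(1-m_t+O(R_t^{-2})\big).\tag{10}$$
For $u>0$, put $D^u_t=R_t-uh_t$. By (8) and (10),
$$D^u_{t+1}-D^u_t\le\ell_t\big(1-m_t-uq_t+CR_t^{-2}\big).\tag{11}$$

### B.2 The Remaining Improvement

Write $\mathbf e_t=\tilde{\mathbf e}_t+\mathbf b_t$, where $\tilde{\mathbf e}^i_t=\alpha\sum_{k\ge t}\langle\nabla J^i(\theta_k),d_k\rangle$. Taylor expansion, Lemma 7 and (H2) show that these series converge and that
$$|\lambda^\top\mathbf b_t|\le C\sum_{k\ge t}\|\nabla\mathbf J(\theta_k)\lambda\|\,\|d_k\|^2\qquad(\lambda\in\Delta).$$
We claim that, for all $i$ and all $\lambda\in\Delta$,
$$\tilde{\mathbf e}^i_t\ge(1-CR_t^{-2})\kappa_t,\qquad\|\mathbf b_t\|_\infty\le C\kappa_t,\qquad|\lambda^\top\mathbf b_t|\le C\kappa_t\|\nabla\mathbf J(\theta_t)\lambda\|^{c}.\tag{12}$$
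The first bound follows from (6), and the second from boundedness of the gradients.

For the third, we may assume $x:=\|\nabla\mathbf J(\theta_t)\lambda\|<1$. Put $W=\log(1/x)/(4C_0)$. If $\Lambda_k-\Lambda_t\le W$, then $\|\theta_k-\theta_t\|\le2W$, and Lemma 7 gives $\|\nabla\mathbf J(\theta_k)\lambda\|\le\sqrt x$. These indices contribute at most $C\sqrt x\,\kappa_t$. By (8), the remaining indices contribute at most $Ce^{-cW}\kappa_t$. This proves (12).

Now put
$$\sigma_t(K)=\sum_{i:\ \mathbf e^i_t<K\|g_t\|}\hat\lambda^i_t\mathbf e^i_t,\qquad H_t(K)=\log\frac1{\|g_t\|}-n\log K.$$
By Lemma 9(a), the objectives omitted from this sum have total weight at most $C/K$. So (12) gives $\sigma_t(K)\ge\kappa_t(1-C/K-CR_t^{-2})$. Combine this with Lemma 9(b), (6) and (7). Whenever $H_t(K)>0$, there is $\nu\in\mathcal N$ with
$$\nu\le\frac{R_t}{H_t(K)},\qquad\frac1{q_t}\le\nu+\frac CK+\frac C{R_t^2}.\tag{13}$$
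Note that $H_t(K)=h_t-\log q_t-n\log K+o(1)$.

### B.3 The Ratio $R_t/h_t$ Converges to a Point of $\mathcal N$

Let $v=\liminf R_t/h_t$, which lies in $(0,\infty)$ by (9). Let $v_0$ be the largest element of $\mathcal N$ with $v_0\le v$. Choose $v<u<u'$ with $\mathcal N\cap(v,u']=\emptyset$.

Suppose that $R_t\le uh_t$. We claim that
$$1/q_t\le v_0+CR_t^{-2}.\tag{14}$$
This is immediate if $q_t\ge R_t^2$. Otherwise use (13) with $K=R_t^2$. Then $H_t(K)\ge h_t-O(\log R_t)$, so $\nu\le u+o(1)\le u'$. Hence $\nu\le v_0$, and (14) follows.

Under (14), $uq_t\ge1+c$, so $D^u$ decreases at step $t$ by (11). The condition $R_t\le uh_t$ therefore persists. It holds for infinitely many $t$, so it and (14) hold for all large $t$.

By (11) and (14), $D^{u''}_t$ is eventually decreasing for every $u''>v_0$. Thus $\limsup R_t/h_t\le v_0\le v$. We conclude that
$$R_t/h_t\to v=v_0\in\mathcal N,\qquad vq_t-1\ge-CR_t^{-2}.\tag{15}$$

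### B.4 The Total Misalignment Is Finite

Write $D_t=D^v_t$. We first show that $D_t$ is bounded below. Let $v_1$ be the largest element of $\mathcal N$ smaller than $v$, and fix $v_2\in(v_1,v)$. Fix $K$ so large that $v_1+C/K<v_2$ in (13).

Suppose that $D_t\le-B$ at some large $t$, where $B$ is a sufficiently large constant. If $1/q_t>v_2$, then
$$H_t(K)\ge\frac{R_t+B}v+\log v_2-n\log K-1>\frac{R_t}v.$$
So $\nu<v$ in (13), hence $\nu\le v_1$ and $1/q_t<v_2$. This is a contradiction, so $1/q_t\le v_2$. Then (11) gives $D_{t+1}\le D_t-c\ell_t$. The same argument applies at every later step, and yields $D_T\le C-c\Lambda_T$. This contradicts $D_T=o(\Lambda_T)$, which follows from (9) and (15). Hence $D_t$ is bounded below.

Put $p_t=|vq_t-1|$. By (11) and (15),
$$D_{t+1}-D_t\le-\ell_t(m_t+p_t)+C\ell_t/R_t^2.$$
The last term is summable by (9). Therefore
$$D_t\text{ converges},\qquad\sum_t\ell_t(m_t+p_t)<\infty.\tag{16}$$

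### B.5 The Exact Rate of $\kappa_t$

By (10) and (16), $R_t-\Lambda_t$ converges, and so does $h_t-\Lambda_t/v$. Thus, for some $c_1>0$,
$$1/\kappa_t=(c_1+o(1))\,e^{\Lambda_t/v}.\tag{17}$$
We have $\alpha=\ell_t/(q_t\kappa_t)$, and $|1/q_t-v|\le Cp_t$ by (7). Summing over $t<T$ gives
$$\alpha T=v\sum_{t<T}\frac{\ell_t}{\kappa_t}+O\Big(1+\sum_{t<T}\frac{\ell_tp_t}{\kappa_t}\Big).$$
Since $\ell_t\to0$, equation (17) shows that the first sum is $(v+o(1))/\kappa_T$. By (16) and Kronecker's lemma, the error term is $o(1/\kappa_T)$. Hence
$$\alpha t\kappa_t\to v^2.\tag{18}$$
Together with (16) and (7), this gives $R_t=v\log t+O(1)$ and $\|d(\theta_t)\|\ge c/t$.

### B.6 Aligned Iterates Certify Optimality

Call a sequence of times $t\to\infty$ *aligned* if $m_t+p_t\to0$ along it. Such sequences exist by (16), because $\sum_t\ell_t=\infty$. Along any of them,
$$\frac{g_t}{\|g_t\|}-\frac{\theta_t}{R_t}\to0,\qquad v\|g_t\|=(1+o(1))\kappa_t,\qquad\log\frac1{\|g_t\|}=\frac{R_t}v+O(1).\tag{19}$$
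The last relation and Lemma 8 give $v^2\ge1/2$.

Let $\mathrm{Adv}_t=\mathrm{Adv}^{\hat\lambda_t}_{\theta_t}$. We claim that along an aligned sequence,
$$\limsup\ \max_{s,a}\mathrm{Adv}_t(s,a)\le0.\tag{20}$$
Suppose instead that $\mathrm{Adv}_t(s,a)\ge\delta>0$ along a subsequence, for a fixed pair $(s,a)$. Then $g_t(s,a)>0$, so (19) gives $\theta_t(s,a)\ge-o(R_t)$. Also $\pi_{\theta_t}(a|s)\le C\|g_t\|$ by (2), so
$$\max_{a'}\theta_t(s,a')\ge\theta_t(s,a)+\log\frac1{\|g_t\|}-C\ge\frac{R_t}v-o(R_t).$$
Since $\theta_t$ is centered, an action $a_t$ with the smallest logit at $s$ has $\theta_t(s,a_t)\le-R_t/(Av)+o(R_t)$. Consequently,
$$\frac{|g_t(s,a_t)|}{\|g_t\|}\le\frac{|g_t(s,a_t)|}{g_t(s,a)}\le\frac C\delta\,e^{\theta_t(s,a_t)-\theta_t(s,a)}\to0.$$
But (19) gives $g_t(s,a_t)/\|g_t\|\le-1/(Av)+o(1)$. This contradiction proves (20).

Pass to any subsequence along which $\hat\lambda_t\to\bar\lambda$. By (1) and (20), $\bar\lambda^\top\mathbf J(\pi)\le\bar\lambda^\top\bar{\mathbf J}$ for every policy $\pi$. Hence $\mathrm{Gap}(\theta_t)\le\bar\lambda^\top\mathbf e_t$.

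If $\bar\lambda^i>0$, then Lemma 9(a) gives $\mathbf e^i_t=O(\|g_t\|)$, so objective $i$ appears in $\sigma_t(R_t^2)$. By Lemma 9(b) and (19),
$$\mathrm{Gap}(\theta_t)\le(1+o(1))\,\sigma_t(R_t^2)\le(v+o(1))\|g_t\|=(1+o(1))\kappa_t.\tag{21}$$
By compactness of $\Delta$, the bound $\mathrm{Gap}(\theta_t)\le(1+o(1))\kappa_t$ holds along every aligned sequence.

### B.7 The Gap at All Times

Fix $\delta>0$ and consider the indices $k<t$ with $\Lambda_t-\Lambda_k\le\delta$. Over these indices, $\sum\ell_k=\delta-o(1)$, while $\sum\ell_k(m_k+p_k)\to0$ by (16). So the smallest value of $m_k+p_k$ among them tends to zero.

Letting $\delta\to0$ slowly, we obtain aligned times $k(t)<t$ with $\Lambda_t-\Lambda_{k(t)}\to0$. The gap is non-increasing by (H3). Thus (21) and (17) give
$$\mathrm{Gap}(\theta_t)\le\mathrm{Gap}(\theta_{k(t)})\le(1+o(1))\kappa_{k(t)}=(1+o(1))\kappa_t.$$

For the reverse inequality, the minimax theorem on $\Omega\times\Delta$ gives $\lambda^\sharp_t\in\Delta$ with
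$$\mathrm{Gap}(\theta_t)=\max_\pi(\lambda^\sharp_t)^\top\big(\mathbf J(\pi)-\mathbf J(\theta_t)\big)\ge(\lambda^\sharp_t)^\top\mathbf e_t.$$
One gradient step of size $1/L$ on $(\lambda^\sharp_t)^\top\mathbf J$ shows that $\|\nabla\mathbf J(\theta_t)\lambda^\sharp_t\|^2\le2L\,\mathrm{Gap}(\theta_t)\to0$. So (12) gives $(\lambda^\sharp_t)^\top\mathbf e_t\ge(1-o(1))\kappa_t$. Hence $\mathrm{Gap}(\theta_t)/\kappa_t\to1$, and (18) completes the proof. ∎

## C. Proof of Theorem 2 and Corollary 3

*Proof of Theorem 2.* With the exact critic, $d_t=d(\theta_t)$ and (H1) holds. We verify (H2) and (H3) for all $t\ge1$.

In case (i), $z_t=0$, and smoothness gives
$$J^i(\theta_{t+1})-J^i(\theta_t)\ge\alpha(1-\alpha L/2)\|d_t\|^2.$$

In case (ii), put $u_t=\nabla\mathbf J(\theta_t)\lambda_t$ and $z_t=u_t-d_t$. By (3), $z_t=(1-\eta_t)(\nabla\mathbf J(\theta_t)\lambda_{t-1}-d_t)$. If $\alpha\Gamma\le1$, then Lemma 7 and $\|d_{t-1}\|\le\|u_{t-1}\|$ give
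$$\|z_t\|\le(1-\eta)\big(\|z_{t-1}\|+2C_0\alpha\|u_{t-1}\|^2\big).$$
Let $Z=16C_0\alpha/\eta$. Choose $c_0$ so that $\alpha\le c_0\eta$ implies
$$\alpha\Gamma\le1,\qquad\alpha L\le\tfrac12,\qquad Z\Gamma\le\tfrac14.$$
The last condition also gives $C_0\alpha\Gamma\le\eta/64$.

We show by induction that $\|z_t\|\le Z\|d_t\|^2$, starting from $z_1=0$. The hypothesis at $t-1$ gives $\|u_{t-1}\|\le\frac54\|d_{t-1}\|$, so
$$\|z_t\|\le(1-\eta)(1+\eta/4)Z\|d_{t-1}\|^2\le(1-\eta/2)Z\|d_{t-1}\|^2\le Z\|d_t\|^2.$$
The final step uses $\|d_t\|\ge(1-C_0\alpha\Gamma)\|d_{t-1}\|$, from Lemma 7. This proves (H2). Smoothness then gives (H3):
$$J^i(\theta_{t+1})-J^i(\theta_t)\ge\alpha\Big(1-Z\Gamma-\frac{25}{32}\alpha L\Big)\|d_t\|^2\ge\frac\alpha4\|d_t\|^2.$$
In both cases, Proposition 10 applies. ∎

*Proof of Corollary 3.* The first claim follows from monotonicity, compactness and (4).

For almost every choice of rewards, the following holds for each face $F$ of $\Omega$ and each $B\subset[M]$: the restrictions of $(r^i)_{i\in B}$ to the direction space of $F$ have rank $\min\{|B|,\dim F\}$.

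Let $\bar\mu$ be a limit point of $\mu_{\theta_t}$. It has gap zero, so it maximizes $\lambda^\top\mathbf J$ for some $\lambda\in\Delta$. Let $B$ be the support of $\lambda$ and $F$ the face of maximizers. The restrictions above are linearly dependent, so their rank is $\dim F$. Thus $(J^i)_{i\in B}$ is injective on $F$.

Any occupancy with value at least $\bar{\mathbf J}$ in every coordinate lies in $F$ and agrees with $\bar\mu$ on the objectives in $B$. It therefore equals $\bar\mu$. So $\bar\mu$ is Pareto-optimal and is the only limit point. State occupancies are bounded below, so the policies converge too. ∎

## D. Proof of Theorem 4

**Accuracy of the critic.** The successive next states observed from a given pair may be generated in advance as an i.i.d. sequence. Hoeffding's inequality and the Borel–Cantelli lemma give an almost surely finite $C$ such that, at all times and for all pairs,
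$$\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1+\max_i|\hat r^i(s,a)-r^i(s,a)|\le C\,b(N(s,a)).$$
The gradient (2) depends on the policy and the model only through the arrays $\pi(a|s)$, $\pi(a|s)P(\cdot|s,a)$ and $\pi(a|s)r^i(s,a)$. It is a rational function of these arrays, with no pole on the compact set of their true values. It is therefore Lipschitz near that set. Hence there is $\xi_0>0$ such that
$$\xi\le\xi_0\quad\Longrightarrow\quad\max_i\|\hat g^i_t-\nabla J^i(\theta_t)\|\le C\xi.\tag{22}$$

**A bound over all blocks.** There is $p_0>0$ such that, given the past, each block takes an action in any specified state with probability at least $p_0$. With restarts, this follows from full support. In the irreducible case, choose in each state an action of probability at least $1/A$. The resulting deterministic policy has a path of length at most $S-1$ to the specified state, which gives the bound.

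Let $\xi_k$ and $N_k$ be the values of $\xi$ and $N$ just before block $k$. Let $X_k$ be the sum of $b(N_k(s,a))$ over the distinct pairs played in that block. Then $X_k$ is bounded, and its conditional mean is at least $p_0\xi_k$. For a fixed pair, the counts $N_k(s,a)$ at the blocks that play it are distinct. So
$$\sum_{k\le j}X_k\le SA\sum_{l\le Sj}b(l)=O(\sqrt j\log j).$$
Azuma's inequality and the Borel–Cantelli lemma now give, almost surely,
$$\sum_{k\le j}\xi_k=O(\sqrt j\log j).\tag{23}$$

**Termination and convergence.** Suppose that block $k$ is drawn in iteration $t$. If $\xi_k\le\xi_0$, then (22) gives $\|d_t\|\ge\|d(\theta_t)\|-C\xi_k$ for the current estimate $d_t$. Whether or not $\xi_k\le\xi_0$, the loop condition and $\|d(\theta_t)\|\le\Gamma$ then imply
$$\xi_k\ge c\,\|d(\theta_t)\|/\log^2(t+2).\tag{24}$$
The right side is positive by Lemma 8. So (23) shows that every loop terminates.

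At termination, (22) gives (H1) for all large $t$. Condition (H2) holds with $z_t=0$. Condition (H3) follows from (6), smoothness and $\alpha<2/L$. The estimates $\hat g^i_t$ are centered, and hence so is $\theta_t$. Proposition 10 gives (4) and $\|d(\theta_t)\|\ge c/t$.

**Sample count.** Let $j$ be the number of blocks drawn in the first $T$ iterations. By (23) and (24),
$$\frac{cj}{T\log^2T}\le C\sqrt j\log j.$$
Thus $j=O(T^2\log^6T)$. ∎

## E. Proofs of Propositions 5 and 6

*Proof of Proposition 5.* We adapt Agarwal et al. (2021), using a comparison of the quantities $e^{-\theta(s,a)}$ that also appears in Wang et al. (2025).

The weights have bounded variation and converge to some $\bar\lambda$. With $u_t=\nabla\mathbf J(\theta_t)\lambda_t$, smoothness gives
$$\lambda_t^\top\big(\mathbf J(\theta_{t+1})-\mathbf J(\theta_t)\big)\ge c\|u_t\|^2.$$
Summation by parts shows that $u_t\to0$. So every limit policy $\bar\pi$ has $\mathrm{Adv}^{\bar\lambda}_{\bar\pi}=0$ on its support. Its advantage function is therefore that of a deterministic policy. The sequence $\mathrm{Adv}_t:=\mathrm{Adv}^{\lambda_t}_{\theta_t}$ thus has finitely many limit points. Its increments vanish, so it converges.

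Suppose that the limit is positive at $(s,a)$. Put $\zeta_t=\alpha\mu_{\theta_t}(s)/\sum_{a'}e^{\theta_t(s,a')}$. By (2), for each action $a'$,
$$e^{-\theta_{t+1}(s,a')}-e^{-\theta_t(s,a')}=-(1+o(1))\,\zeta_t\,\mathrm{Adv}_t(s,a').$$
Taking $a'=a$ shows that $\sum_t\zeta_t<\infty$. Hence all logits at $s$ are bounded below. They sum to zero, so they are bounded. Then $u_t(s,a)$ stays away from zero, a contradiction. The limit is therefore nonpositive, and (1) gives $\mathrm{Gap}(\theta_t)\to0$. ∎

*Proof of Proposition 6.* The states are $1$, $2$ and an absorbing state. In states $1$ and $2$, one action stays and the other moves to the absorbing state. The first reward is $1$ for staying in state $1$, a number $\beta>1$ for staying in state $2$, and $0$ otherwise. The second reward is $0$ for staying in state $1$ or $2$, and $1$ otherwise.

Let $p_j$ be the probability of staying in state $j$, and put $x_j=p_j/(1-\gamma_2p_j)\in[0,1/(1-\gamma_2)]$. Then
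$$3J^1=F(x_1)+\beta F(x_2),\qquad3J^2=\text{const}-x_1-x_2,\qquad F(x)=\frac x{1-(\gamma_1-\gamma_2)x}.$$
The function $F$ is strictly convex with $F(0)=0$. So we can choose $\beta>1$ with $(1+\beta)F(1/2)<F(1)$.

On the triangle $\{x_1\ge x_2\ge0,\ x_1+x_2\le1\}$, the objective $J^1$ then has its unique maximum at $x^*=(1,0)$. Hence no other point near $x^*$ is at least as good as $x^*$ in both objectives. However, $(0,1-\delta)$ is strictly better in both objectives for small $\delta>0$.

Choose a closed ball $\mathcal B$ around $x^*$, relative to the domain, so small that the gap is bounded below by a positive constant on $\mathcal B$ and no point of its bounding sphere is at least as good as $x^*$. By compactness, the same sphere contains no point at least as good as $x$, for every $x$ close enough to $x^*$.

Start MGDA at such an $x$. By smoothness, both objectives are at least their values at $\theta_t$ on the whole segment $[\theta_t,\theta_{t+1}]$. The interpolated path therefore never meets the sphere, and the iterates stay in $\mathcal B$. ∎
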